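# Thompson Sampling for Stochastic Bandits with Noisy Contexts: Optimal Bayesian Regret for Every Prior Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear contextual bandits (CBs) in which a Gaussian context reaches the agent through a Gaussian channel with an unknown bias. Regret is measured against an oracle that knows the reward parameter and the bias. Jose and Moothedath (2024) proved an $O(d\sqrt T)$ Bayesian regret bound for a Thompson sampling (TS) algorithm with $d$-dimensional linear features, provided that the prior variance $\lambda$ is $O(d/T)$. We remove this condition and determine the optimal rate. With $m$ features, $K$ actions and reward noise variance $\sigma^2$, a TS algorithm that samples both unknown parameters has regret
$$O\Big(\sqrt{(\sigma^2+\lambda\log K)\,mT\log K}\Big)$$
for every $\lambda$ and $T$. The constant is universal for linear feature maps, and depends only on the channel's signal-to-noise ratio for nonlinear ones. A matching lower bound holds for all policies when $K\le 2^m$ and $T$ exceeds an explicit threshold. We also show that, for every fixed $\lambda$, the earlier algorithm can incur regret $T^{1-o(1)}$. Finally, for linear feature maps, we give a log-concave sampling distribution that attains the optimal rate up to a factor $\log^{5/2}T$.

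## I. Introduction

In a contextual bandit, an agent repeatedly receives side information, picks an action and collects a reward that depends on both. The side information is often a measurement or a forecast, while the reward depends on the underlying true context. The agent then has two things to learn: how contexts determine rewards, and how its measurements distort contexts.

*Related Works:* Kirschner and Krause (2019) and Kim et al. (2023) give optimistic algorithms for bandits with uncertain contexts or noisy features. Park and Faradonbeh (2024) prove polylogarithmic frequentist bounds for TS with partially observed contexts. Their bounds depend on instance-specific gaps, and their algorithm needs an upper bound on the effective reward noise. The closest work is Jose and Moothedath (2024), whose model and regret criterion we adopt.

For exactly observed contexts, Neu et al. (2022) extend the information ratio of Russo and Van Roy (2016) by measuring information about the whole reward parameter. This allows adversarial contexts, and brings a factor $\sqrt{\log T}$ into the bound. For exactly observed features, Zhu et al. (2026) show that the prior variance contributes only an additive term, up to logarithms. Table I collects the relevant rates.

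| Reference | Setting | Algorithm | Regret | Bound |
|---|---|---|---|---|
| Chu et al. (2011) | Linear CB | SupLinUCB | Frequentist | $O(\sqrt{mT\log^3(KT)})$ |
| Neu et al. (2022) | Linear CB | TS | Bayesian | $O(\sqrt{mT\min\{m,\log K\}\log T})$ |
| Kirschner and Krause (2019); Kim et al. (2023) | Noisy CB | Optimistic | Frequentist | $\tilde O(m\sqrt T)$ |
| Jose and Moothedath (2024) | Noisy CB, $m=d$, $\lambda\le\sigma^2d/T$ | TS | Bayesian | $O(d\sqrt T)$ |
| **This paper** | **Noisy CB, any $\lambda$** | **TS** | **Bayesian** | $\Theta(\sqrt{(\sigma^2+\lambda\log K)mT\log K})$ |

*Table I: Regret bounds with exact and noisy contexts.*

*Motivation and Problem Setting:* Theorem III.1 of Jose and Moothedath requires $\lambda\le\sigma^2d/T$. Under this condition the mean rewards are so small that every policy has regret $O(\sigma\sqrt{dT\log K})$; see (4) below. Their theorem therefore leaves open whether TS learns under a fixed prior, and at what rate. We answer both questions.

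*Challenges and Novelty:* The unobserved part of the context acts as reward noise whose variance depends on the unknown reward parameter. In addition, the unknown bias makes the observed contexts dependent, and the rewards couple the two parameters in the posterior. Our contributions are as follows.

1. Theorem III.1 bounds the regret for every prior variance, with no factor of $\log T$ and no dependence on the context dimension.
2. Theorem III.2 gives the matching lower bound. In particular, with noisy contexts the prior variance must multiply $\sqrt T$.
3. Theorem IV.1 shows that the Gaussian sampling distribution of Jose and Moothedath can have nearly linear regret. A change of algorithm is therefore necessary.
4. Theorem IV.2 gives a tractable replacement with nearly optimal regret.

The upper bound rests on two steps. First, we track information about the optimal action at one independent context, which is at most $\log K$. Such a ghost context was used by Neu and Olkhovskaya (2020) to analyze exponential weights. Second, we show that the rewards reveal only a bounded amount of information about the bias beyond what the noisy contexts reveal, whatever the dimension.

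## II. Problem Setting

There are $K\ge2$ actions and a known measurable feature map $\phi:\mathcal A\times\mathbb R^d\to\mathbb R^m$. The reward parameter $\theta^*\sim\mathcal N(0,\lambda I_m)$ and the channel parameter $\gamma^*\sim\mathcal N(0,\Sigma_\gamma)$ are independent and hidden. The quantities $\lambda,\sigma^2>0$, $\mu_c$ and $\Sigma_c,\Sigma_n,\Sigma_\gamma\succ0$ are known.

> **Setting 1: CBs with unobserved true contexts.** For $t=1,\dots,T$:
> 1. A context $c_t\sim\mathcal N(\mu_c,\Sigma_c)$ is drawn.
> 2. The agent sees $\hat c_t=c_t+\gamma^*+n_t$, where $n_t\sim\mathcal N(0,\Sigma_n)$.
> 3. The agent selects $a_t\in\mathcal A$.
> 4. The agent sees $r_t=\phi(a_t,c_t)^\top\theta^*+\xi_t$, where $\xi_t\sim\mathcal N(0,\sigma^2)$.

All these Gaussian draws are independent. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. The letter $C$ denotes a universal constant that may change from line to line. We call $\phi$ *linear* if $\phi(a,c)=G(a)c$ for $m\times d$ matrices $G(a)$.

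**Assumption II.1.** The envelope $\Phi(c)=\max_a|\phi(a,c)|$ satisfies $\|\Phi(c_1)\|_p\le\sqrt p$ for all $p\ge2$.

This is weaker than the condition $|\phi|\le1$ of Jose and Moothedath, which no nonzero linear map satisfies on all of $\mathbb R^d$. For linear maps, Gaussian concentration makes Assumption II.1 equivalent to $\mathbb E\,\Phi(c_1)^2\le1$ up to a universal constant.

### A. Bayesian Cumulative Regret

Put
$$\Sigma=\Sigma_c+\Sigma_n,\qquad B=\Sigma_c\Sigma^{-1},\qquad S=B\Sigma B^\top,\qquad M=\Sigma_c^{-1}+\Sigma_n^{-1},$$
so that $S+M^{-1}=\Sigma_c$. Define
$$x(\hat c,\gamma)=\mu_c+B(\hat c-\mu_c-\gamma),\qquad x_t=x(\hat c_t,\gamma^*),\qquad \epsilon_t=c_t-x_t. \tag{1}$$
Then $x_t\sim\mathcal N(\mu_c,S)$ and $\epsilon_t\sim\mathcal N(0,M^{-1})$. The variables $\theta^*,\gamma^*,(x_t),(\epsilon_t),(\xi_t)$ are mutually independent, and $\hat c_t$ is a function of $(x_t,\gamma^*)$.

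With $\epsilon\sim\mathcal N(0,M^{-1})$, let
$$\psi(a,x)=\mathbb E_\epsilon\,\phi(a,x+\epsilon),\qquad \alpha(\theta,x)=\arg\max_a\psi(a,x)^\top\theta,$$
where ties are broken in a fixed order. The oracle plays $a_t^*=\alpha(\theta^*,x_t)$. The Bayesian cumulative regret of a policy $\pi$ is
$$\mathcal R^T(\pi)=\sum_{t=1}^T\mathbb E\big[\psi(a_t^*,x_t)^\top\theta^*-\psi(a_t,x_t)^\top\theta^*\big]. \tag{2}$$

Let $F(\theta,c)=\max_a|\phi(a,c)^\top\theta|$. Lemma A.1 and Assumption II.1 give
$$\|F(\theta^*,c_1)\|_p\le Cp\sqrt{\lambda\log K}\qquad(p\ge2). \tag{3}$$
Each summand of (2) is at most $2\,\mathbb EF(\theta^*,c_1)$. Hence every policy satisfies
$$\mathcal R^T(\pi)\le CT\sqrt{\lambda\log K}. \tag{4}$$

## III. TS for CB with Unobserved True Contexts

Algorithm 1 de-noises the context with a sampled channel parameter, and then acts as the oracle would for a sampled reward parameter. It records $O_t=(\hat c_t,\gamma_t,a_t,y_t)$, and $\mathcal H_t=(O_1,\dots,O_t)$ denotes its history.

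> **Algorithm 1: TS with sampled de-noising ($\pi^{\rm TS}$).** For $t=1,\dots,T$:
> 1. Observe $\hat c_t$. Draw $\gamma_t\sim P(\gamma^*\mid\hat c_1,\dots,\hat c_t)$ and set $\tilde x_t=x(\hat c_t,\gamma_t)$.
> 2. Independently draw $\theta_t\sim P_t:=P(\theta^*\mid\mathcal H_{t-1})$.
> 3. Play $a_t=\alpha(\theta_t,\tilde x_t)$ and observe $r_t$.
> 4. Record $y_t=r_t+\xi_t'$, where $\xi'_t\sim\mathcal N(0,\lambda\log K)$ is fresh noise.

Step 4 limits what the rewards reveal about $\gamma^*$. It raises the variance of the additive noise to
$$\nu^2=\sigma^2+\lambda\log K .$$

### A. Linear-Gaussian Stochastic CBs

The distribution in step 1 is $\mathcal N(g_t,\Lambda_t)$, where
$$\Lambda_t=(\Sigma_\gamma^{-1}+t\Sigma^{-1})^{-1},\qquad g_t=\Lambda_t\Sigma^{-1}\sum_{\tau\le t}(\hat c_\tau-\mu_c).$$
In particular,
$$t\Lambda_t\preceq\Sigma,\qquad tB\Lambda_tB^\top\preceq S. \tag{5}$$
Let $\varphi$ be the $\mathcal N(0,\nu^2)$ density, and put $p_\theta(y\mid x,a)=\mathbb E_\epsilon\,\varphi\big(y-\phi(a,x+\epsilon)^\top\theta\big)$. The distribution in step 2 is
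$$P_t(d\theta)\propto \mathcal N(d\theta;0,\lambda I)\int\prod_{\tau<t}p_\theta\big(y_\tau\mid x(\hat c_\tau,\gamma),a_\tau\big)\,\mathcal N(d\gamma;g_{t-1},\Lambda_{t-1}). \tag{6}$$
We do not claim that (6) can be sampled efficiently. Section IV addresses computation.

### B. Bayesian Regret Analysis

#### 1) Preliminaries

We use the squared Hellinger distance $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex, obeys data processing and is at most $D_{\rm KL}(P\Vert Q)$. Its square root is a metric. The Cauchy–Schwarz inequality gives
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le2h^2(P,Q)\,(\mathbb E_Pf^2+\mathbb E_Qf^2). \tag{7}$$

#### 2) Information-Theoretic Bayesian Regret Bounds

Let $\mathsf U_t^\theta$ be the true law of $O_t$ given $\mathcal H_{t-1}$ and $\theta^*=\theta$. We compare it with an *ideal law* $\mathsf Q_t^\theta$, generated as follows:

- Draw $\hat c_t\sim\mathcal N(\mu_c+g_{t-1},\Sigma+\Lambda_{t-1})$.
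- Draw $\gamma_t$ and $a_t$ as in Algorithm 1.
- Draw $y_t\sim p_\theta(\cdot\mid\tilde x_t,a_t)$.

Thus the sampled de-noising is correct under the ideal law. The *channel mismatch* is the random variable
$$D_t=h^2\big(\mathsf U_t^{\theta^*},\mathsf Q_t^{\theta^*}\big).$$
Write $\bar y(\cdot)$ for the mean of $y_t$ under a given law. Then $\mathcal R^T(\pi^{\rm TS})=\mathcal R^T_{\rm CB}+\mathcal R^T_{\rm EE}$, where
$$\mathcal R^T_{\rm CB}=\sum_{t=1}^T\mathbb E\big[\psi(a_t^*,x_t)^\top\theta^*-\bar y(\mathsf Q_t^{\theta^*})\big],\qquad
\mathcal R^T_{\rm EE}=\sum_{t=1}^T\mathbb E\big[\bar y(\mathsf Q_t^{\theta^*})-\bar y(\mathsf U_t^{\theta^*})\big].$$
The first term is the cost of learning the rewards, and the second is the de-noising error. The following lemma controls both through $D_t$.

**Lemma III.1.** Under Assumption II.1,
$$\mathcal R^T_{\rm CB}\le C\nu\sqrt m\Big(\sqrt{T\log K}+\sum_{t=1}^T\|D_t\|_2^{1/2}\Big),\qquad \mathcal R^T_{\rm EE}\le C\nu\sum_{t=1}^T\|D_t\|_2^{1/2}.$$

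To bound the mismatch, set
$$\chi=\begin{cases}1,&\phi\text{ linear},\\ \max\{1,\lambda_{\max}(\Sigma_n^{-1}\Sigma_c)\},&\text{otherwise.}\end{cases}$$

**Lemma III.2.** Under Assumption II.1, $\|D_t\|_2\le C\chi(\log K)/t$ for all $t\ge1$.

Estimating all of $\gamma^*$ would give an error of order $d/t$. Lemma III.2 avoids the factor $d$ because both laws average over the uncertainty in $\gamma^*$.

The lemmas are proved in Appendix B. Together with (4) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, they give our main result.

**Theorem III.1.** Under Assumption II.1, for all $\lambda,\sigma^2>0$, $K\ge2$ and $d,m,T\ge1$,
$$\mathcal R^T(\pi^{\rm TS})\le C\min\Big\{T\sqrt{\lambda\log K},\ \sqrt{\chi\,(\sigma^2+\lambda\log K)\,mT\log K}\Big\}.$$

Jose and Moothedath treat linear maps with $m=d$ and isotropic covariances. For that class, Theorem III.1 holds for every prior variance and horizon. It replaces $d$ by $\sqrt d$ for fixed $K$, and it does not depend on $\mu_c,\Sigma_c,\Sigma_n$ or $\Sigma_\gamma$.

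The proof uses the prior on $\theta^*$ only through Lemma A.1. It therefore covers any centered $\lambda$-sub-Gaussian prior, with (6) changed accordingly.

#### 3) A Matching Lower Bound

**Theorem III.2.** Let $m=d\ge4$, $4\le K\le2^m$, $\mu_c=0$ and $\Sigma_c=\Sigma_n=I$. Put $\kappa=\nu^2/(\sigma^2+\lambda)\in[1,\log K]$. For all $\lambda,\sigma^2,T$ there is a linear feature map satisfying Assumption II.1 for which every policy $\pi$, even one that knows $\gamma^*$, has
$$\mathcal R^T(\pi)\ge\frac1C\min\Big\{\kappa^{-4}T\sqrt{\lambda\log K},\ \sqrt{(\sigma^2+\lambda\log K)\,mT\log K}\Big\}.$$

If $\lambda\log K\le\sigma^2$, the two theorems match up to a universal constant for every $T$. In general they match once $T\ge\kappa^8m\nu^2/\lambda$. The term $\lambda\log K$ appears because good actions align with $\theta^*$, which also amplifies the unobserved part of the context.

## IV. TS with Tractable Sampling Distributions

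Throughout this section $\phi(a,c)=G(a)c$. Proofs are in Appendix C.

### A. The Gaussian Sampling Distribution

The algorithm of Jose and Moothedath, which we denote by $\pi^{\rm G}$, uses the features $\psi_t(a)=G(a)\,x(\hat c_t,g_{t-1})$. It plays $\arg\max_a\psi_t(a)^\top\theta_t$, where
$$\theta_t\sim\mathcal N\Big(\bar\sigma^{-2}\Omega_t^{-1}\sum_{\tau<t}r_\tau\psi_\tau(a_\tau),\ \Omega_t^{-1}\Big),\qquad \Omega_t=\frac I\lambda+\bar\sigma^{-2}\sum_{\tau<t}\psi_\tau(a_\tau)\psi_\tau(a_\tau)^\top.$$
They take $\bar\sigma=\sigma$. We allow any constant $\bar\sigma>0$.

**Theorem IV.1.** Let $d=m=K=3$, $\mu_c=0$ and $\Sigma_c=\Sigma_n=\Sigma_\gamma=I$. Let $\phi(a,c)$ be the $a$th unit vector multiplied by the first coordinate of $c$. For all $\lambda,\sigma,\bar\sigma>0$ there is $C'=C'(\lambda,\sigma,\bar\sigma)$ such that, for all sufficiently large $T$,
$$\mathcal R^T(\pi^{\rm G})\ge T\exp\big(-C'\sqrt{\log T}\big).$$

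The sensitivity of TS to a misspecified variance is known in other models (Hamidi and Bayati, 2020; Fan and Glynn, 2025). Here the misspecification comes from the context noise and grows with $|\theta^*|$, so no constant $\bar\sigma$ removes it.

### B. A Log-Concave Sampling Distribution

The law of a random sign is determined by its mean. Rounding each reward to one bit therefore removes the unknown variance from the likelihood, up to a clipping error. Agrawal and Goyal (2012) used this rounding for multi-armed bandits. Set $\beta=C_0\nu\log^{3/2}(eT)$, where $C_0$ is a sufficiently large universal constant.

> **Algorithm 2: TS with one-bit rewards ($\pi^{\rm TS}_{\rm bit}$).** For $t=1,\dots,T$:
> 1. Observe $\hat c_t$ and set $v_t=x(\hat c_t,g_t)$.
> 2. Draw $\theta_t$ from $\bar P_t(d\theta)\propto\mathcal N(d\theta;0,\lambda I)\prod_{\tau<t}(1+y_\tau u_\tau^\top\theta)\,\mathbf 1\{|u_\tau^\top\theta|\le\frac12\}$.
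> 3. Play $a_t=\alpha(\theta_t,v_t)$, observe $r_t$, and set $u_t=G(a_t)v_t/\beta$.
> 4. Draw $y_t\in\{-1,1\}$ with mean $\max\{-1,\min\{1,r_t/\beta\}\}$.

**Theorem IV.2.** For linear feature maps satisfying Assumption II.1, and for all $\lambda,\sigma^2,T$,
$$\mathcal R^T(\pi^{\rm TS}_{\rm bit})\le C\sqrt{(\sigma^2+\lambda\log K)\,mT\log K}\ \log^{5/2}(eT).$$

The density $\bar P_t$ is log-concave and can be evaluated, up to normalization, in $O(tm)$ operations. Polynomial-time samplers therefore apply (Lovász and Vempala, 2006). By coupling and (3), a total variation error of $T^{-2}$ per round adds at most $C\nu\sqrt T$ to the regret.

## V. Final Remarks

Theorems III.1 and III.2 determine the optimal order of the Bayesian regret with noisy contexts, in the worst case over linear feature maps and in the stated ranges of $K$ and $T$. We do not know whether an efficient algorithm can avoid the logarithmic loss in Theorem IV.2. The sharp dependence on $\chi$ for nonlinear maps also remains open.

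## Appendix A. Preliminaries

**Lemma A.1.** Suppose that $\mathbb Ee^{u^\top w}\le e^{b|u|^2/2}$ for all $u$. Let $A_1,\dots,A_K\succeq0$ have trace at most $n$. Then
$$\mathbb E\sum_a\exp\frac{w^\top A_aw}{4bn}\le\sqrt2K,\qquad \big\|\max_aw^\top A_aw\big\|_p\le Cbn(p+\log K)\quad(p\ge1).$$

*Proof.* For a unit vector $u$ and an independent standard normal $g$,
$$\mathbb Ee^{(u^\top w)^2/(4b)}=\mathbb Ee^{gu^\top w/\sqrt{2b}}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$
Diagonalizing $A_a$ and applying Jensen's inequality gives the first claim. Markov's inequality then gives an exponential tail for the maximum, and the second claim follows. ∎

We also use the following published results.

**(F1) Gaussian log-Sobolev inequality** (Gross, 1975). If $\Gamma_0=\mathcal N(g,\Lambda)$ and $d\Gamma/d\Gamma_0\propto\ell$ with $\ell$ smooth and positive, then
$$D_{\rm KL}(\Gamma\Vert\Gamma_0)\le\tfrac12\int|\Lambda^{1/2}\nabla\log\ell|^2\,d\Gamma .$$

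**(F2) Entropy decay** (Bakry et al., 2014, Section 5.2). If $\Gamma_0=\mathcal N(g,\Lambda)$ and $\Sigma\succeq(t-1)\Lambda$ with $t\ge1$, then
$$D_{\rm KL}\big(\Gamma*\mathcal N(\mu,\Sigma)\,\Vert\,\Gamma_0*\mathcal N(\mu,\Sigma)\big)\le D_{\rm KL}(\Gamma\Vert\Gamma_0)/t .$$
For $\Sigma=(t-1)\Lambda$, this is the decay of entropy along the Ornstein–Uhlenbeck semigroup at time $\frac12\log t$. The general case follows by data processing.

**(F3) Burkholder's inequality** (Burkholder, 1988). Martingale differences in a Euclidean space of any dimension satisfy $\mathbb E|\sum_{\tau\le n}s_\tau|^4\le Cn\sum_{\tau\le n}\mathbb E|s_\tau|^4$.

**(F4) Strong log-concavity** (Brascamp and Lieb, 1976). Let $\theta$ have density $e^{-U}$ on a convex set, with $U(\theta)-\frac12\theta^\top V\theta$ convex and $V\succ0$. Then $\operatorname{Cov}(\theta)\preceq V^{-1}$. Applying this to all exponential tilts gives $\mathbb Ee^{u^\top(\theta-\mathbb E\theta)}\le e^{u^\top V^{-1}u/2}$.

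**(F5) Ville's inequality.** A nonnegative supermartingale satisfies $\mathbb P(\sup_tX_t\ge u)\le\mathbb EX_1/u$.

## Appendix B. Noisy Contextual Bandits with Unobserved True Contexts

### A. Proof of Lemma III.1

*The ghost context.* Draw $x_0\sim\mathcal N(\mu_c,S)$ independently of everything else, and put $Z=(x_0,\alpha(\theta^*,x_0))$. For $z=(x,a)$, write
$$\psi(z)=\psi(a,x),\qquad q_t(z)=P_t\{\theta:\alpha(\theta,x)=a\}.$$
Given $\mathcal H_{t-1}$, the law of $Z$ is $\rho_t(dz)=q_t(x,a)\,\mathcal N(dx;\mu_c,S)$. Given also $Z=z$, the law of $\theta^*$ is
$$P_t^z=P_t(\cdot\mid\alpha(\theta,x)=a)\le P_t/q_t(z). \tag{8}$$
Let $\mathsf U_t^z,\mathsf Q_t^z$ be the mixtures of $\mathsf U_t^\theta,\mathsf Q_t^\theta$ over $P_t^z$. Let $\mathsf U_t,\mathsf Q_t$ be their mixtures over $P_t$.

Under $\mathsf Q_t^\theta$, the pair $(\hat c_t,\gamma_t)$ has the law of $(\hat c_t,\gamma^*)$ given $\hat c_1,\dots,\hat c_{t-1}$. Hence $\tilde x_t\sim\mathcal N(\mu_c,S)$ and $(\tilde x_t,a_t)\sim\rho_t$, for every $\theta$. It follows that $\bar y(\mathsf Q^\theta_t)=\theta^\top\int\psi\,d\rho_t$. Since $(\theta^*,x_0)$ and $(\theta^*,x_t)$ have the same law,
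$$\mathcal R^T_{\rm CB}=\sum_t\mathbb E\Delta_t,\qquad \Delta_t=\int\psi(z)^\top b_t(z)\,\rho_t(dz),\qquad b_t(z)=\int\theta\,d(P_t^z-P_t). \tag{9}$$

*Total information.* Put $h_t=h^2(\mathsf U_t^Z,\mathsf U_t)$. We use the standard square-root likelihood argument; see Zhang (2006). Bayes' rule gives $q_{t+1}(z)/q_t(z)=(d\mathsf U_t^z/d\mathsf U_t)(O_t)$, so
$$\mathbb E\Big[\sqrt{q_t(Z)/q_{t+1}(Z)}\,\Big|\,\mathcal H_{t-1},Z\Big]=1-h_t/2\le e^{-h_t/2}.$$
Thus $q_t(Z)^{-1/2}\exp(\frac12\sum_{\tau<t}h_\tau)$ is a supermartingale. Its initial mean is $\mathbb E\sum_a\sqrt{q_1(x_0,a)}\le\sqrt K$. By (F5), the variable
$$\Xi=\max_{t\le T+1}\Big(\log\frac1{q_t(Z)}+\sum_{\tau<t}h_\tau\Big)$$
satisfies $\mathbb P(\Xi\ge\log K+2u)\le e^{-u}$ for $u\ge0$. Consequently,
$$\|\Xi\|_6\le C\log K. \tag{10}$$

*Reward scales.* Define $A(x,a)=\mathbb E_\epsilon[\phi(a,x+\epsilon)\phi(a,x+\epsilon)^\top]$. Its trace is at most $n(x):=1+\mathbb E_\epsilon\Phi(x+\epsilon)^2$. Set
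$$L_t(x)=\log\int\sum_a\exp\frac{\theta^\top A(x,a)\theta}{4\lambda n(x)}\,P_t(d\theta),\qquad W_t(z)=n(x)+\frac{L_t(x)+\log(1/q_t(z))}{\log K}\ge1 .$$
The process $e^{L_t(x_0)}$ is a martingale for the filtration generated by $(x_0,\mathcal H_{t-1})$. Its mean is at most $\sqrt2K$ by Lemma A.1. Therefore (F5), (10) and Assumption II.1 give
$$\|W\|_6\le C,\qquad\text{where } W=\max_{t\le T}W_t(Z). \tag{11}$$

Fix $z=(x,a)$ and $z'$, and put $\bar W=\max\{W_t(z),W_t(z')\}$. Consider the two laws of $y_t$ given $(\tilde x_t,a_t)=z$, one under $\mathsf Q_t^{z'}$ and one under $\mathsf Q_t$. Let $h_t(z,z')$ be their squared Hellinger distance. Their means differ by $\psi(z)^\top b_t(z')$. By Jensen's inequality and (8), both second moments are at most
$$\nu^2+4\lambda n(x)\big(L_t(x)+\log(1/q_t(z'))\big)\le9\nu^2\bar W^2 .$$
Inequality (7) gives
$$\big(\psi(z)^\top b_t(z')\big)^2\le36\nu^2\bar W^2h_t(z,z'). \tag{12}$$
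The triple $(\hat c_t,\gamma_t,a_t)$ has the same law under $\mathsf Q_t^{z'}$ and $\mathsf Q_t$, so
$$\int h_t(z,z')\,\rho_t(dz)=h^2(\mathsf Q_t^{z'},\mathsf Q_t)=:\tilde h_t(z').$$

*The information ratio.* We apply the trace argument of Russo and Van Roy (2016) separately at each scale. For $j\ge1$, let $\mathcal Z_j=\{z:2^{j-1}\le W_t(z)<2^j\}$ and $H_j=\int_{\mathcal Z_j}\psi\psi^\top d\rho_t$. On $\mathcal Z_j$, the vector $\psi$ lies in the range of $H_j$ almost everywhere. Moreover $\int_{\mathcal Z_j}\psi^\top H_j^+\psi\,d\rho_t\le m$, where $H_j^+$ is the pseudoinverse. Cauchy–Schwarz and (12) give
$$\int_{\mathcal Z_j}\psi^\top b_t\,d\rho_t\le\Big(m\int_{\mathcal Z_j}b_t^\top H_jb_t\,d\rho_t\Big)^{1/2}\le6\nu\,2^j\Big(m\int_{\mathcal Z_j}\tilde h_t\,d\rho_t\Big)^{1/2}.$$
Sum over $j$ by Cauchy–Schwarz, using $\sum_j2^{-j}=1$ and $8^j\le8W_t^3$ on $\mathcal Z_j$. Taking expectations gives
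$$\mathbb E\Delta_t\le17\nu\sqrt{m\,\mathbb E[W^3\tilde h_t(Z)]}. \tag{13}$$

*Upper bound on $\mathcal R^T_{\rm CB}$.* The triangle inequality and joint convexity give
$$\tilde h_t(Z)\le3h_t+3\,\mathbb E[D_t\mid\mathcal H_{t-1},Z]+3\,\mathbb E[D_t\mid\mathcal H_{t-1}].$$
By (11) and Cauchy–Schwarz, $\mathbb E[W^3\tilde h_t(Z)]\le3\,\mathbb E[W^3h_t]+C\|D_t\|_2$. By (10) and (11),
$$\sum_t\mathbb E[W^3h_t]\le\mathbb E[W^3\Xi]\le C\log K .$$
Summing (13) over $t$, with Cauchy–Schwarz for the terms containing $h_t$, proves the first claim.

*Upper bound on $\mathcal R^T_{\rm EE}$.* Under both laws, $y_t$ is $\phi(a_t,c)^\top\theta^*$ plus independent $\mathcal N(0,\nu^2)$ noise. Here $c=c_t$ for the true law and $c=\tilde x_t+\epsilon$ for the ideal law. In both cases, after averaging over the history, $c\sim\mathcal N(\mu_c,\Sigma_c)$ is independent of $\theta^*$. By (3), both averaged second moments are at most $C\nu^2$. Inequality (7) and Cauchy–Schwarz then bound the $t$th summand by $C\nu\sqrt{\mathbb ED_t}$. ∎

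### B. Proof of Lemma III.2

*Step 1: Sensitivity of one reward to the context.* Define
$$s_\theta(y\mid x,a)=S^{1/2}\nabla_x\log p_\theta(y\mid x,a),\qquad J(\theta,x)^2=\max_a\int|s_\theta(y\mid x,a)|^4\,p_\theta(y\mid x,a)\,dy .$$
We claim that
$$\|J(\theta^*,x_1)\|_2\le C\chi. \tag{14}$$

If $\phi$ is linear, then $p_\theta(\cdot\mid x,a)$ is Gaussian with mean $\theta^\top G(a)x$. Its variance is at least $\nu^2$ and does not depend on $x$. Hence
$$J(\theta,x)^2\le3\nu^{-4}\max_a\big(\theta^\top G(a)SG(a)^\top\theta\big)^2\le3\nu^{-4}\,\mathbb E_{c_1}F(\theta,c_1)^4,$$
and (3) gives (14).

For general $\phi$, put $f(c)=\phi(a,c)^\top\theta$ and $w=M^{1/2}\epsilon\sim\mathcal N(0,I)$. Differentiating the Gaussian density of $x+\epsilon$ gives $\nabla_x\log p_\theta=M^{1/2}\mathbb E[w\mid y]$. In particular, the score has mean zero. The matrix $M^{1/2}SM^{1/2}$ has the same eigenvalues as $M\Sigma_c-I=\Sigma_n^{-1}\Sigma_c$. The Donsker–Varadhan inequality with a linear test function therefore gives
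$$|s_\theta|^2\le\chi\,|\mathbb E[w\mid y]|^2\le2\chi\,D_{\rm KL}(P_{w\mid y}\Vert P_w).$$
Let $\epsilon'$ be an independent copy of $\epsilon$. By Bayes' rule and Jensen's inequality,
$$D_{\rm KL}(P_{w\mid y}\Vert P_w)\le\log\frac{\varphi(0)}{\mathbb E_{\epsilon'}\varphi(y-f(x+\epsilon'))}\le\frac{\mathbb E_{\epsilon'}(y-f(x+\epsilon'))^2}{2\nu^2}.$$
Squaring and integrating over $y$ yields $J(\theta,x)^2\le C\chi^2\big(1+\nu^{-4}\mathbb E_\epsilon F(\theta,x+\epsilon)^4\big)$. Again (3) gives (14).

*Step 2: Information in the rewards about the channel.* Let $\Gamma$ be the law of $\gamma^*$ given $(\mathcal H_{t-1},\theta^*)$, and let $\Gamma_0=\mathcal N(g_{t-1},\Lambda_{t-1})$. They coincide for $t=1$. For $t\ge2$,
$$\frac{d\Gamma}{d\Gamma_0}(\gamma)\propto\ell(\gamma)=\prod_{\tau<t}p_{\theta^*}\big(y_\tau\mid x(\hat c_\tau,\gamma),a_\tau\big).$$
With $s_\tau=s_{\theta^*}(y_\tau\mid x_\tau,a_\tau)$, we have $\nabla\log\ell(\gamma^*)=-B^\top S^{-1/2}\sum_{\tau<t}s_\tau$. By (F1) and (5),
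$$D_{\rm KL}(\Gamma\Vert\Gamma_0)\le\frac1{2(t-1)}\,\mathbb E\Big[\Big|\sum_{\tau<t}s_\tau\Big|^2\,\Big|\,\mathcal H_{t-1},\theta^*\Big].$$
Given $(\theta^*,\gamma^*,\mathcal H_{\tau-1},\hat c_\tau,\gamma_\tau,a_\tau)$, the density of $y_\tau$ is $p_{\theta^*}(\cdot\mid x_\tau,a_\tau)$. Hence the $s_\tau$ are martingale differences, and $\mathbb E|s_\tau|^4\le C\chi^2$ by (14). Conditional Jensen and (F3) give
$$\big\|D_{\rm KL}(\Gamma\Vert\Gamma_0)\big\|_2\le C\chi. \tag{15}$$

*Step 3: Mismatch in the next context.* Let $\mathsf U'$ agree with $\mathsf U_t^{\theta^*}$ on $(\hat c_t,\gamma_t,a_t)$, but draw $y_t$ from $p_{\theta^*}(\cdot\mid\tilde x_t,a_t)$. Then $\mathsf U'$ and $\mathsf Q_t^{\theta^*}$ differ only in the law of $\hat c_t$. That law is $\Gamma*\mathcal N(\mu_c,\Sigma)$ for the first and $\Gamma_0*\mathcal N(\mu_c,\Sigma)$ for the second. By (F2), (5) and (15),
$$\big\|h^2(\mathsf U',\mathsf Q_t^{\theta^*})\big\|_2\le C\chi/t. \tag{16}$$

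*Step 4: Mismatch in the next reward.* By convexity, $h^2(\mathsf U_t^{\theta^*},\mathsf U')\le\mathbb E[Y\mid\mathcal H_{t-1},\theta^*]$, where
$$Y=\max_ah^2\big(p_{\theta^*}(\cdot\mid x_t,a),\,p_{\theta^*}(\cdot\mid\tilde x_t,a)\big).$$
We bound $\|Y\|_2$ by the Maurey–Pisier rotation (Pisier, 1986). Put $v=x(\hat c_t,g_t)$, and write $x_t=v+\delta$ and $\tilde x_t=v+\delta'$. The vectors $\delta,\delta'$ are i.i.d. $\mathcal N(0,B\Lambda_tB^\top)$ and independent of $(v,\theta^*)$. For $0\le u\le\pi/2$, let
$$X(u)=v+\delta\cos u+\delta'\sin u,\qquad w(u)=S^{-1/2}\,\frac{dX(u)}{du}.$$
Then $(\theta^*,X(u))$ has the law of $(\theta^*,x_1)$. The vector $w(u)$ is independent of this pair, and by (5) it is centered Gaussian with covariance at most $I/t$.

Let $I_a(u)=\int s_{\theta^*}s_{\theta^*}^\top\,p_{\theta^*}\,dy$, evaluated at $(X(u),a)$. Its trace is at most $J(\theta^*,X(u))$. Differentiating $\sqrt{p_{\theta^*}(y\mid X(u),a)}$ in $u$ and applying Cauchy–Schwarz gives
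$$Y\le\frac\pi8\int_0^{\pi/2}\max_aw(u)^\top I_a(u)\,w(u)\,du .$$
Apply Lemma A.1 conditionally on $(\theta^*,X(u))$, and then use (14). This gives $\|Y\|_2\le C\chi(\log K)/t$.

Finally, $D_t\le2h^2(\mathsf U_t^{\theta^*},\mathsf U')+2h^2(\mathsf U',\mathsf Q_t^{\theta^*})$. Together with (16), this proves the lemma. ∎

### C. Proof of Theorem III.2

*The instance.* Put $k=\lfloor\min\{\log_4K,m/4\}\rfloor$ and $n=\lfloor m/(2k)\rfloor$. Then $k$ is within a universal factor of $\log K$, and $m/4\le kn\le m/2$.

Select disjoint blocks $\omega\in\mathbb R$, $\vartheta\in\mathbb R^k$ and $w_1,\dots,w_k\in\mathbb R^n$ of $\theta^*$. Select disjoint blocks $c',c''\in\mathbb R$ and $c^1,\dots,c^k\in\mathbb R^n$ of $c$, and label the blocks of $x_t$ in the same way. Actions are pairs $(i,b)\in\{\pm1\}^k\times\{\pm1\}^k$, with duplicates added to reach $K$. Define the linear map $\phi$ by
$$\phi((i,b),c)^\top\theta^*=\frac{\omega c'}2+\frac{(i^\top\vartheta)\,c''}{2\sqrt k}+\delta\sum_{j=1}^kb_j\,w_j^\top c^j,\qquad \delta^2=\delta_0\min\Big\{\frac1m,\frac{\nu^2}{\lambda T}\Big\},$$
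where $\delta_0\le1$ is a small universal constant. The variable $\Phi(c)^2$ is a weighted sum of squared standard normals with total weight at most one. Hence Assumption II.1 holds.

Reveal $\gamma^*,\omega$ and $\vartheta$ to the agent, which then observes $x_t\sim\mathcal N(0,I/2)$. By the Paley–Zygmund inequality, the event
$$\omega^2\ge\lambda,\qquad |\vartheta|_1\ge k\sqrt\lambda/2$$
has probability at least $1/C$. Regret is nonnegative, so it suffices to prove the bound conditionally on revealed values in this event. The regret in round $t$ is a sum of two nonnegative terms:
$$\frac{|\vartheta|_1|x_t''|-(i_t^\top\vartheta)x_t''}{2\sqrt k}+\delta\sum_j\big(|w_j^\top x_t^j|-b_{t,j}\,w_j^\top x_t^j\big). \tag{17}$$

Call round $t$ *quiet* if $|i_t^\top\vartheta|\le|\vartheta|_1/2$. Let $\eta_t$ be the probability of this event, and let $\eta=T^{-1}\sum_t\eta_t$. Given $\theta^*,x_t,a_t$ and the past, the reward is Gaussian with variance
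$$\varsigma_t^2=\sigma^2+\frac{\omega^2}8+\frac{(i_t^\top\vartheta)^2}{8k}+\frac{\delta^2}2\sum_j|w_j|^2 .$$
This is always at least $\sigma^2+\lambda/8$. In a round that is not quiet, it is at least $\sigma^2+\lambda k/128$. Therefore
$$\varsigma_t^{-2}\le C\nu^{-2}\big(1+\kappa\mathbf 1\{t\text{ is quiet}\}\big). \tag{18}$$

*Case $\eta>\kappa^{-2}$.* In a quiet round, the first term of (17) is at least $\sqrt{\lambda k}\,|x_t''|/8$. The density of $|x_t''|$ is at most $2$, so $\mathbb E[|x_t''|\mathbf 1\{t\text{ is quiet}\}]\ge\eta_t^2/4$. By Jensen's inequality, the regret is at least $\kappa^{-4}T\sqrt{\lambda k}/32$.

*Case $\eta\le\kappa^{-2}$.* We use Assouad's sign-flipping argument. Fix $t$, and let $\bar w_{jl}$ be the posterior mean of the coordinate $w_{jl}$ before round $t$. Condition on all of $\theta^*$ except the sign of $w_{jl}$, and let $p_\pm$ be the two resulting densities of the history. The mean square of the posterior mean of this sign is
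$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le h^2(p_+,p_-)\le\min\{D_{\rm KL}(p_+\Vert p_-),D_{\rm KL}(p_-\Vert p_+)\}.$$
Flipping the sign preserves the reward variances. It changes the mean reward in round $\tau$ by $2\delta|w_{jl}x^{jl}_\tau|$ in absolute value. Jensen's inequality, the chain rule, (18) and Cauchy–Schwarz give
$$\mathbb E\bar w_{jl}^2\le2\delta^2\sum_{\tau<t}\mathbb E\big[w_{jl}^4(x_\tau^{jl})^2\varsigma_\tau^{-2}\big]\le\frac{C\delta^2\lambda^2T}{\nu^2}(1+\kappa\sqrt\eta)\le\frac\lambda4,$$
provided that $\delta_0$ is small enough.

Thus $\mathbb E|\bar w_j|\le\sqrt{\lambda n}/2$, whereas $\mathbb E|w_j|\ge\mathbb E|w_j|_1/\sqrt n=\sqrt{2\lambda n/\pi}$. The vector $x_t$ is independent of $\theta^*$ and the past. Hence the second term of (17) has expectation at least
$$\frac\delta{\sqrt\pi}\sum_j\big(\mathbb E|w_j|-\mathbb E|\bar w_j|\big)\ge\frac{\delta\sqrt{\lambda km}}C .$$
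Summing over $t$ gives regret at least $C^{-1}\min\{T\sqrt{\lambda k},\,\nu\sqrt{mTk}\}$. The two cases together prove the theorem. ∎

## Appendix C. Tractable Sampling Distributions

### A. Proof of Theorem IV.1

In this proof, constants may depend on $\lambda,\sigma,\bar\sigma$. Only the first context coordinate matters, so we treat $c_t,x_t,\epsilon_t,\gamma^*$ as scalars. Since $\hat c_t=2x_t+\gamma^*$ and $g_t=\sum_{\tau\le t}\hat c_\tau/(t+2)$, the de-noised context of $\pi^{\rm G}$ is
$$v_t=x_t+\frac{\gamma^*-\sum_{\tau<t}x_\tau}{t+1}.$$
The three coordinates of $\theta_t$ are sampled independently. Coordinate $a$ has mean and variance
$$\mu_a=\frac{\sum v_\tau r_\tau}{\bar\sigma^2/\lambda+\sum v_\tau^2},\qquad \frac{\bar\sigma^2}{\bar\sigma^2/\lambda+\sum v_\tau^2},$$
where the sums run over past plays of $a$. The policy plays the largest sample if $v_t>0$ and the smallest if $v_t<0$.

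*A misleading start.* Put $R=(8\bar\sigma)^{1/2}(\log T)^{1/4}$ and take $T$ large. Require each of the following thirteen independent variables to lie within $1$ of the indicated value:
$$\theta^*\approx(3R,2R,-2R),\quad \gamma^*\approx0,\quad x_{1:3}\approx(3R,3R,-6R),\quad \epsilon_{1:3}\approx(-3R,0,0),\quad \xi_{1:3}\approx(0,0,0).$$
This has probability at least $e^{-O(R^2)}$, and it gives $v_{1:3}=(3R,2R,-7.5R)+O(1)$.

If the first three actions are $1,2,3$, then
$$r_1=O(R),\qquad r_2=6R^2+O(R),\qquad r_3=12R^2+O(R).$$
In particular, $\mu_1=O(1)$ after round 1 and $\mu_2>0$ after round 2. Unplayed actions are sampled from $\mathcal N(0,\lambda)$, and all sampling variances are at most $\lambda$. Hence each of these three choices has conditional probability bounded below by a positive constant.

Let $\mathcal E_1$ be the event that all of this occurs, so that $\mathbb P(\mathcal E_1)\ge e^{-O(R^2)}$. On $\mathcal E_1$, all sampling standard deviations are at most $\bar\sigma/R$ from round 4 onward.

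*Later rounds.* On $\mathcal E_1$, for $t\ge4$,
$$|v_t-x_t|\le d_t:=\frac{4+|\sum_{4\le\tau<t}x_\tau|}{t+1}.$$
Define
$$Y_t^\pm=\min_{|v-x_t|\le d_t}(\pm v)_+\Big(\pm c_t-\frac23|v|-\frac{|\xi_t|}{10\sigma}\Big).$$
These variables depend only on rounds $4,5,\dots$, and not on $R$. We have $d_t\to0$ almost surely. The function being minimized has Lipschitz constant $O(|x_t|+|c_t|+|\xi_t|+d_t)$ on the given interval. The strong law therefore shows that both averages of $Y_t^\pm$ converge almost surely to
$$\tfrac13\mathbb E(x_1)_+^2-\tfrac1{10}\sqrt{2/\pi}\;\mathbb E(x_1)_+=\tfrac1{12}-\tfrac{\sqrt2}{20\pi}>0 .$$
Their partial sums are thus almost surely bounded below.

Also $\mathbb E(x_1)_+=1/(2\sqrt\pi)>1/4$. Hence there is a constant $D$ such that, for large $T$, the following hold together with probability at least $1/2$:

- All partial sums $\sum_{\tau=4}^tY_\tau^\pm$ are at least $-D$.
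- $\sum_{t=4}^T(x_t)_+\ge T/4$.
- All standard normals used for sampling in rounds $4,\dots,T$ have absolute value at most $2\sqrt{\log T}$.

Call this event $\mathcal E_2$. It is independent of $\mathcal E_1$.

*Action 1 is never played again.* On $\mathcal E_1\cap\mathcal E_2$, every sample from round 4 onward lies within $2\bar\sigma\sqrt{\log T}/R=R/4$ of its mean. As long as $\mu_2\ge R$ and $\mu_3\le-R$, the policy therefore plays action 2 when $v_t>0$ and action 3 when $v_t<0$.

While it does so, these two inequalities are equivalent to
$$\sum_{\tau:\,a_\tau=a}|v_\tau|\,(r_\tau-R|v_\tau|)\ge R\bar\sigma^2/\lambda,\qquad a=2,3. \tag{19}$$
The first play of $a$ contributes at least $8R^3-O(R^2)$. For large $R$ we have $|\theta^*_a|\ge\max\{3R/2,10\sigma\}$. Each later round therefore contributes at least $|\theta_a^*|Y_\tau^\pm$, with sign $+$ for $a=2$ and $-$ for $a=3$. This includes the rounds in which $a$ is not played, since then $Y^\pm_\tau\le0$.

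The later rounds thus contribute at least $-(2R+1)D$ in total. By induction, (19) holds through round $T$.

On $\mathcal E_1\cap\mathcal E_2$, the regret in round $t\ge4$ is consequently at least $(R-2)(x_t)_+$. Therefore
$$\mathcal R^T(\pi^{\rm G})\ge \frac{(R-2)T}{8}\,e^{-O(R^2)}.$$
Since $R^2=8\bar\sigma\sqrt{\log T}$, the theorem follows. ∎

### B. Proof of Theorem IV.2

Put $\ell=\log(eT)$, $\psi_t(a)=G(a)v_t$ and $\hat a_t=\alpha(\theta^*,v_t)$. Let $\Delta_t=(\psi_t(\hat a_t)-\psi_t(a_t))^\top\theta^*$. The regret in round $t$ is at most $\Delta_t+2F(\theta^*,x_t-v_t)$.

*A good event.* Let $\mathcal E$ be the event that, for all $t\le T$,
$$\sqrt\lambda\,\Phi(v_t)\le\beta,\qquad F(\theta^*,v_t)\le\frac\beta4,\qquad F(\theta^*,x_t-v_t)\le\frac\beta{4\sqrt{t\ell}},\qquad \sigma^2+\mathbb E_\epsilon F(\theta^*,\epsilon)^2\le\frac{\beta^2}{8\ell}. \tag{20}$$
It depends only on $(\theta^*,\gamma^*,\hat c_{1:T})$.

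The functions $\Phi$ and $F(\theta,\cdot)$ are seminorms. We have $v_t=\mathbb E[c_t\mid\hat c_{1:t}]$, while $\sqrt t(x_t-v_t)$ and $\epsilon$ are centered Gaussians with covariance at most $\Sigma_c$. All three vectors are independent of $\theta^*$. By Jensen's inequality and the symmetry of $c_1-\mu_c$, Assumption II.1 and (3) remain valid with any of them in place of $c_1$.

Markov's inequality with $p=2\ell$ now gives $\mathbb P(\mathcal E^c)\le4/T$ when $C_0$ is large enough. By Cauchy–Schwarz and (3), the event $\mathcal E^c$ contributes at most $C\nu\sqrt T$ to the regret. Hence
$$\mathcal R^T(\pi^{\rm TS}_{\rm bit})\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\Delta_t\Big]+C\beta\sqrt T. \tag{21}$$

*A reference experiment.* Define a law $\mathbb Q$ with the same distribution of $(\theta^*,\gamma^*,\hat c_{1:T})$ and the same action rule. Under $\mathbb Q$, the bit $y_t$ has mean $u_t^\top\theta^*$ if $|u_t^\top\theta^*|\le\frac12$. Otherwise the experiment stops, and all later $\Delta_\tau$ are set to zero. On $\mathcal E$ it never stops.

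Fix $(\theta^*,\gamma^*,\hat c_{1:T})\in\mathcal E$. In the true experiment, $r_t$ is conditionally Gaussian, with mean at most $\beta/2$ in absolute value and variance at most $\beta^2/(8\ell)$. Clipping therefore changes the mean of $r_t/\beta$ by at most $e^{-\ell}\le1/T$. The conditional means of $y_t$ in the two experiments differ by at most
$$d_t=\frac1{4\sqrt{t\ell}}+\frac1T,\qquad\text{and}\qquad \sum_td_t^2\le\frac{17}8 .$$
Since $|u_t^\top\theta^*|\le\frac14$, the one-step likelihood ratio has conditional second moment at most $1+\frac{16}{15}d_t^2$ under $\mathbb Q$. The full likelihood ratio thus has second moment at most $e^3$. Cauchy–Schwarz gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\Delta_t\Big]\le\Big(e^3\,T\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal E}\sum_t\Delta_t^2\Big]\Big)^{1/2}. \tag{22}$$

*Squared gaps in the reference experiment.* Now fix only $(\gamma^*,\hat c_{1:T})$, satisfying the first condition of (20). Under $\mathbb Q$, given the past and that round $t$ is reached, $\theta^*$ and $\theta_t$ are independent draws from $\bar P_t$. In particular, $\hat a_t$ and $a_t$ have the same conditional law.

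As in Zhu et al. (2026), we use strong log-concavity of the posterior. For $|z|\le\frac12$, the second derivative of $-\log(1\pm z)$ is at least $\frac14$. Thus (F4) applies to $\bar P_t$ with
$$V_t=\frac I\lambda+\frac14\sum_{\tau<t}u_\tau u_\tau^\top .$$
Put $w_t(a)^2=\psi_t(a)^\top V_t^{-1}\psi_t(a)\le\beta^2$ and $\zeta_t=\max_a|\psi_t(a)^\top(\theta^*-\theta_t)|/w_t(a)$, with $0/0=0$. Conditionally, $\mathbb Q(\zeta_t^2>z)\le2Ke^{-z/4}$. With $L=\log(KT)$, this gives $\mathbb E_{\mathbb Q}(\zeta_t^2-4L)_+\le8/T$.

Since $a_t$ is optimal for $\theta_t$, we have $0\le\Delta_t\le\zeta_t\big(w_t(\hat a_t)+w_t(a_t)\big)$. Therefore, conditionally on the past,
$$\mathbb E_{\mathbb Q}\Delta_t^2\le16L\,\mathbb E_{\mathbb Q}w_t(a_t)^2+32\beta^2/T .$$

Finally, $\det V_{t+1}/\det V_t=1+w_t(a_t)^2/(4\beta^2)$ and $|u_t|^2\le1/\lambda$. Using $z\le2\log(1+z)$ on $[0,1]$, the sum of $w_t(a_t)^2$ over the rounds reached is at most $8\beta^2m\log(1+T)$. Since $L\le C\ell\log K$,
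$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal E}\sum_t\Delta_t^2\Big]\le C\beta^2m\ell^2\log K .$$
Substituting into (22) and (21) gives $\mathcal R^T(\pi^{\rm TS}_{\rm bit})\le C\beta\ell\sqrt{mT\log K}$, which is the claimed bound. ∎
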